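\documentclass{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\yb}{\overline{y}}
\newcommand{\fb}{\overline{f}}
\newcommand{\dv}{\operatorname{div}}

\title{Tracking of periodic flows with small energy regularization:\\
global optimality and nested iteration\\ up to exponentially large Reynolds numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tracking-type optimal control problems for the system
$\partial_t y+\PP\dv F(y)-\nu\Delta y=u$ on a periodic box, where $\PP$ is the
identity or the Leray projection, $F'$ is Lipschitz continuous, and
$0\le\nu\le1$. This covers the Navier--Stokes, Euler and Burgers equations.
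The flow starts from rest, the control is distributed and unconstrained, and
its cost is the squared energy norm of $L^2(0,T;H^{-1})$ with a small weight
$\varrho$. For every bounded, possibly discontinuous target, this nonconvex
problem has exactly one global minimizer among all weak solutions if
$\nu\ge\exp(-c/\sqrt\varrho)$. The constant $c$ and the required smallness of
$\varrho$ depend on the flux and on the bound for the target. For the
Navier--Stokes equations the exponential law is sharp: a steady shear layer as
target admits no unique minimizer once $\nu\le\exp(-C/\sqrt\varrho)$. With
$L^2$ regularization, uniqueness can already fail for $\nu$ of order
$\sqrt\varrho$. For bounded targets of smoothness $s\in(0,1)$, a nested
iteration with one linear solve per level computes a state and a control whose
cost exceeds the global infimum by $O(h^{2s})$. It takes $O(M\log M)$
operations on $M$ space-time cells, and the estimate is uniform in
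$\nu\in[0,1]$ for all mesh sizes $h\ge\exp(-c/\sqrt\varrho)$. For
Navier--Stokes flow in a smooth domain with no-slip walls, we prove uniqueness
for $\nu\ge\varrho^k$, with any fixed $k$ and $\varrho$ sufficiently small.
\end{abstract}

\noindent\textbf{Keywords:} PDE constrained optimal control, energy
regularization, Navier--Stokes equations, global optimality, nested iteration

\medskip
\noindent\textbf{MSC:} 49K20, 49M05, 35Q30, 35L65, 65M70

\section{Introduction, motivation, and preliminaries}

A tracking-type optimal control problem (OCP) asks for a state $y$ and a
control $u$ which are linked by a partial differential equation and minimize
\begin{equation}\label{J}
 \J(y,u)=\frac12\,\|y-\yb\|_{L^2(Q)}^2+\frac\varrho2\,\|u\|_U^2 .
\end{equation}
Here $Q=\Omega\times(0,T)$, $\yb$ is the target, and $\varrho>0$ weighs the
cost of the control. For linear state equations, Langer, L\"oscher, Steinbach
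and Yang \cite{LLSY} eliminate the control, relate $\varrho$ to the mesh size
$h$, and solve for the state by nested iteration in optimal or almost optimal
complexity. They emphasize discontinuous targets and the energy regularization
of \cite{NS21,LSY24}, which for parabolic problems means
$U=L^2(0,T;H^{-1}(\Omega))$. Nonlinear state equations, and the Navier--Stokes
system in particular, are left as an open direction.

Three new difficulties arise there. The problem is nonconvex, so a solver may
stop at a stationary point that is not optimal. In three dimensions there is no
well-defined control-to-state map. Finally, estimates that rely on diffusion
deteriorate as the viscosity $\nu$ tends to zero. We show that energy
regularization with small $\varrho$ overcomes all three, and we determine the
range of viscosities in which it does so.

We consider the state equation
\begin{equation}\label{state}
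 \partial_t y+\PP\dv F(y)-\nu\Delta y=u\quad\mbox{in } Q,\qquad y(0)=0,
\end{equation}
on a periodic box, with a flux $F$ whose derivative is Lipschitz continuous. The
Navier--Stokes system corresponds to $F(y)=y\otimes y$ and the Leray projection
$\PP$. There are no constraints on $y$ or $u$. Throughout,
\begin{equation}\label{par}
 \delta:=\sqrt\varrho\le\min\{1,T\},\qquad 0\le\nu\le1,\qquad
 h_\nu:=\nu\delta,\qquad V:=\|\yb\|_{L^\infty(Q)}<\infty .
\end{equation}
For the Navier--Stokes system, our results say that the decisive quantity is
\[
 \mathcal R:=\delta\,V\,\log(2+1/h_\nu).
\]
If $\mathcal R$ is small, then \eqref{J} has exactly one global minimizer, and
the optimal velocity is bounded (Theorem~\ref{T1}). If $\mathcal R$ is large
and $\delta V\le1$, then a steady shear layer as target admits no unique
minimizer (Theorem~\ref{T3}). The critical viscosity is therefore exponentially
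small in $1/(\delta V)$. For the $L^2$ regularization it is at least of order
$\delta V^2$ (Lemma~\ref{LL2}).

For computations, $h_\nu$ may be replaced in $\mathcal R$ by $\max\{h,h_\nu\}$.
If the resulting number is small and the target has some positive Sobolev
smoothness, then a nested iteration solves the OCP globally, up to the
discretization error and in almost linear complexity (Theorem~\ref{T2}). This
holds for all $\nu\in[0,1]$, and the mesh need not resolve any viscous scale.
Theorems~\ref{T1} and~\ref{T2} are proved for general fluxes. For bounded
smooth domains with no-slip walls we obtain uniqueness with an arbitrarily
small power of $1/h_\nu$ in place of the logarithm (Theorem~\ref{T4}).

A formal calculation explains the logarithm. Take $\nu=0$, $T=\infty$,
$A=I-\Delta$, and the target $\yb=V\operatorname{sign}(\sin x_2)\,e_1$. Among
shear flows the OCP is linear, and its state and adjoint state are
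\[
 y=(I-e^{-tA^{1/2}/\delta})\,\yb,\qquad
 p=-\delta A^{-1/2}e^{-tA^{1/2}/\delta}\,\yb .
\]
Near $x_2=t=0$ the derivative $\partial_2p_1$ has the size
$\delta V\log(1/(|x_2|+t/\delta))$, and viscosity cuts this singularity off at
the length $h_\nu$. Global optimality turns out to depend on whether
$|\nabla p|$ stays below a fixed constant. The example is typical because the
energy regularization makes the optimality system elliptic in space and time,
even for $\nu=0$. The flux enters as a perturbation of the same order with the
small factor $\delta$. Such a perturbation preserves bounded mean oscillation
(BMO), and passing from BMO to $L^\infty$ costs exactly one logarithm.

The optimal control of the Navier--Stokes equations goes back to Fursikov, see
\cite{Fursikov}, and to Abergel and Temam \cite{AT}. In three dimensions, Casas
and Chrysafinos \cite{CC} change the tracking term in order to work with strong
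solutions. Second order conditions under a small tracking residual give local
optimality at fixed viscosity, see, e.g., \cite{HK,Zamorano}. For recent global
results on the viscous Burgers equation we refer to \cite{TZZ}. Nonlinear
tracking problems can have several global minimizers \cite{CH,Pighin}.
Controls in $H^{-1}$ for scalar conservation laws with vanishing viscosity,
without a tracking term, are studied in \cite{BBMN}.

The idea of certifying global optimality by a bound on the adjoint state is not
new. Ahmad Ali, Deckelnick and Hinze \cite{ADH} use it for semilinear elliptic
OCPs, and Brenier \cite{Brenier} uses a pointwise bound on the gradient of a
multiplier for the Euler equations on short time intervals.
Lemma~\ref{Lcert} is a version of their argument with a residual. Our main
task is to prove the required bound a priori and with the correct dependence on
$\nu$. For this we adapt the classical proof that singular integrals act on BMO
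\cite{Stein}, a logarithmic inequality of the type in \cite{KT}, and the
perturbation of linear estimates in the manner of Campanato \cite{Campanato}.

Section~\ref{S2} contains the theory for general fluxes: the optimality
certificate, the linear estimates, uniqueness, and the nested iteration.
Section~\ref{S3} is devoted to the Navier--Stokes equations, where we prove
sharpness, compare with the $L^2$ regularization, and treat no-slip walls.
Section~\ref{S4} lists other applications, and Section~\ref{S5} closes with
open questions.

\section{Tracking problems for systems in divergence form}\label{S2}

\subsection{Setting and a certificate of global optimality}

Let $\Omega=(\mathbb R/2\pi\mathbb Z)^d$, and let $\|\cdot\|$ and
$(\cdot,\cdot)$ denote the norm and the inner product of $L^2(Q)$. States take
values in $\mathbb R^m$. The operator $\PP$ is the identity, or the Leray
projection on one or several blocks of $d$ components. It leaves constants
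unchanged. The flux $F\in C^1(\mathbb R^m;\mathbb R^{m\times d})$ satisfies,
with some $\Lambda>0$,
\begin{equation}\label{flux}
 F(0)=0,\qquad |F'(0)|\le\Lambda_0,\qquad |F'(y)-F'(z)|\le\Lambda\,|y-z| .
\end{equation}
With $A=I-\Delta$, the control space and its norm are
\[
 U=\{u\in L^2(0,T;H^{-1}(\Omega)^m):\PP u=u\},\qquad \|u\|_U=\|A^{-1/2}u\| .
\]
Unless stated otherwise, constants depend only on $d$ and $m$. In particular,
they do not depend on $\nu$, $\varrho$ or $T$.

A pair $(z,v)\in L^2(Q)^m\times U$ is called \emph{admissible} if $\PP z=z$ and
\begin{equation}\label{weak}
 -\int_Q\big[z\cdot(\partial_t\phi+\nu\Delta\phi)+F(z):\nabla\phi\big]
 =\int_0^T\langle v,\phi\rangle\,dt
\end{equation}
for all smooth $\phi=\PP\phi$ with $\phi(T)=0$. We minimize \eqref{J} over all
admissible pairs. No energy or entropy inequality is imposed, so this class
contains all the usual classes of solutions.

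Let $\mu=\delta^{-1}A^{1/2}$. For
$f=(f_1,f_2)\in L^2(Q;\mathbb R^{m\times d}\times\mathbb R^m)$ we put
$g_1=-A^{-1/2}\PP\dv f_1$ and $g_2=\PP f_2$, and we consider the linear system
\begin{equation}\label{lin}
 \partial_ty-\nu\Delta y+\mu q=\mu g_1,\quad
 -\partial_tq-\nu\Delta q-\mu y=\mu g_2,\quad y(0)=q(T)=0 .
\end{equation}
It can be solved mode by mode. For the frequency $\xi$, write
\[
 a=\nu|\xi|^2,\quad \mu=\frac{\sqrt{1+|\xi|^2}}{\delta},\quad
 \lambda=\sqrt{a^2+\mu^2},\quad \kappa=\frac{\mu}{\lambda+a},\quad
 E=e^{-\lambda T}.
\]
Since $a+\kappa\mu=\lambda$ and $\mu-\kappa a=\kappa\lambda$, the unknowns
$\eta=y+\kappa q$ and $\zeta=q-\kappa y$ satisfy
\begin{equation}\label{diag}
 \eta'+\lambda\eta=\mu(g_1-\kappa g_2),\qquad
 -\zeta'+\lambda\zeta=\mu(g_2+\kappa g_1),
\end{equation}
with $\eta(0)=\kappa\zeta(0)$ and $\zeta(T)=-\kappa\eta(T)$. Consequently,
\begin{equation}\label{ends}
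 \zeta(0)=\frac{I_2-\kappa EI_1}{1+\kappa^2E^2},\qquad
 \eta(T)=\frac{I_1+\kappa EI_2}{1+\kappa^2E^2},
\end{equation}
where $I_1=\int_0^Te^{-\lambda(T-t)}\mu(g_1-\kappa g_2)\,dt$ and
$I_2=\int_0^Te^{-\lambda t}\mu(g_2+\kappa g_1)\,dt$. Thus
\begin{equation}\label{green}
 (y,q)(t)=\int_0^T\mu\,G(t,t')\,(g_1,g_2)(t')\,dt' .
\end{equation}
On either side of $t=t'$, each entry of $G$ is a finite sum of terms
\begin{equation}\label{terms}
 \frac{\pm\kappa^i\,e^{-\lambda r}}{(1+\kappa^2)(1+\kappa^2E^2)^{i'}},\qquad
 r\in\{|t-t'|,\ t+t',\ 2T-t-t',\ 2T\pm(t-t')\},
\end{equation}
with fixed integers $i,i'\ge0$. In all cases $r\ge|t-t'|$. We define
\[
 \K f:=W:=(y,q,Z),\qquad Z:=\nabla A^{-1/2}q .
\]
Since $\int\mu e^{-\lambda|t|}\,dt\le2$, the inequalities of Young and
Plancherel show that $\K$ is bounded on $L^2(Q)$.

With the adjoint state $p=\mu^{-1}q$, for which $\nabla p=\delta Z$, the formal
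optimality system of the OCP reads
\begin{equation}\label{fix}
 f=\fb+N(\K f),\qquad \fb:=(0,-\yb),\qquad
 N(W):=\delta\,\big(F(y),\,F'(y)^*Z\big).
\end{equation}
We never use \eqref{fix} as a necessary condition. What we need is that its
approximate solutions are approximate global minimizers.

\begin{lemma}\label{Lcert}
Let $f\in L^2(Q)$ be such that $W=(y,q,Z)=\K f$ is bounded and
$\delta\Lambda\|Z\|_{L^\infty(Q)}\le1/2$. Define
\[
 u=\partial_ty-\nu\Delta y+\PP\dv F(y),\qquad \theta=f-\fb-N(W).
\]
Then $(y,u)$ is admissible, and every admissible pair $(z,v)$ satisfies
\begin{equation}\label{cert}
 \J(z,v)\ \ge\ \J(y,u)+\frac18\,\|z-y\|^2+\frac\varrho4\,\|v-u\|_U^2
 -2\,\|\theta\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $g=-A^{-1/2}\PP\dv\theta_1$, so that $\|g\|\le\|\theta_1\|$. By
\eqref{lin},
\[
 \delta A^{-1/2}u=-q+g,\qquad
 -\partial_tp-\nu\Delta p=y+\PP\big[F'(y)^*\nabla p-\yb+\theta_2\big].
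\]
In particular $u\in U$, and $(y,u)$ is admissible. By density, spatial
mollifications of $p$ are allowed as test functions in \eqref{weak}. We can
remove the mollification, because $(\partial_t+\nu\Delta)p\in L^2(Q)$,
$p\in L^2(0,T;H^1)$, $\nabla p\in L^\infty(Q)$ and $F(z)\in L^1(Q)$. Put
\[
 e=z-y,\qquad b=\delta A^{-1/2}(v-u),\qquad D=F(z)-F(y)-F'(y)e .
\]
Subtracting the equations \eqref{weak} for the two pairs gives
\[
 (e,y-\yb+\theta_2)-\int_QD:\nabla p=(b,q).
\]
We expand the squares in \eqref{J} and obtain
\[
 \J(z,v)-\J(y,u)=\frac12\|e\|^2+\frac12\|b\|^2+\int_QD:\nabla p
 -(e,\theta_2)+(b,g).
\]
Since $|D|\le\Lambda|e|^2/2$, the integral is at least $-\|e\|^2/4$. Young's
inequality for the last two terms gives \eqref{cert}.
\end{proof}

\subsection{Estimates for the linear optimality system}

Fix a smooth radial function $0\le\chi\le1$ with $\chi(\xi)=1$ for
$|\xi|\le1/2$ and $\chi(\xi)=0$ for $|\xi|\ge1$. Let $S_n$ be the spatial
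Fourier multiplier $\chi(2^{-n}\xi)$, and let $S_\infty=I$. We write
$\Delta_0=S_0$, which is the spatial mean, and $\Delta_j=S_j-S_{j-1}$ for
$j\ge1$. On the frequencies of $\Delta_j$, the rate $\lambda$ is comparable to
\[
 \lambda_j:=2^j/\delta+\nu4^j,\qquad\mbox{and}\qquad
 2^{j-k}\le\lambda_j/\lambda_k\le4^{j-k}\quad\mbox{for } j\ge k .
\]

Functions are extended periodically to $\mathbb R^d\times(0,T)$. An
\emph{$n$-cylinder} $\omega$ is the product of an axis-parallel cube of side
$2\pi2^{-n}$ and a subinterval of $(0,T)$ of length $1/\lambda_n$. Such
intervals exist by \eqref{par}. Let $f_\omega$ be the mean of $f$ over $\omega$
if $n\ge1$, and $f_\omega=0$ if $n=0$. We use the BMO norm
\[
 \|f\|_*:=\sup_{n\ge0}\ \sup_{n\text{-cylinders }\omega}
 \Big(\frac1{|\omega|}\int_\omega|f-f_\omega|^2\Big)^{1/2}
 \ \le\ \|f\|_{L^\infty(Q)} .
\]
The mean is the best constant approximation in $L^2(\omega)$. Hence, for every
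Lipschitz map $\Psi$ with $\Psi(0)=0$,
\begin{equation}\label{comp}
 \|\Psi(f)\|_*\le\operatorname{Lip}(\Psi)\,\|f\|_* .
\end{equation}

We call $2^n|x-x'|+\lambda_n|t-t'|$ the $n$-distance of two points. Two
$n$-cylinders $\omega,\omega'$ at $n$-distance $r$ are joined by a chain of at
most $c(1+r)$ such cylinders in which neighbours share half of their volume.
Therefore $|f_\omega-f_{\omega'}|\le c(1+r)\|f\|_*$. Let
\[
 \Phi_n(x,t):=\lambda_n2^{nd}\,(1+2^n|x|+\lambda_n|t|)^{-d-4}.
\]
Summing over a covering by $n$-cylinders with bounded overlap, we find for every
$n$-cylinder $\omega$ and all $(x,t)\in\omega$
\begin{equation}\label{tail}
 \int_0^T\!\!\int_{\mathbb R^d}\Phi_n(x-x',t-t')\,|f(x',t')-f_\omega|^2\,dx'dt'
 \le c\,\|f\|_*^2 .
\end{equation}
For $0<\gamma<1$ we denote the norm of $L^\infty(0,T;C^\gamma(\Omega))$ by
$\|\cdot\|_{C^\gamma}$.

\begin{lemma}\label{Llin}
There is a constant $C_0\ge1$ such that, for all $0\le n\le\infty$,
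\begin{gather}
 \|S_n\K f\|\le C_0\|f\|,\qquad \|S_n\K f\|_*\le C_0\|f\|_*,\label{K1}\\
 \|S_n\K f\|_{L^\infty(Q)}\le
 C_0\log\Big(2+\frac1{\max\{2^{-n},h_\nu\}}\Big)\,\|f\|_* .\label{K2}
\end{gather}
Moreover, $\|\K f\|_{C^\gamma}\le C_\gamma\|f\|_{C^\gamma}$ with $C_\gamma$
depending only on $d$, $m$ and $\gamma$.
\end{lemma}

\begin{proof}
The $L^2$ bound was noted above. The same argument shows that the operators
$(S_n-S_k)\K$ are uniformly bounded on $L^2(\mathbb R^d\times(0,T))$, since
their symbols are defined for all $\xi\in\mathbb R^d$.

\emph{Kernels.} For $|\xi|\simeq2^j$, $j\ge1$, and every multi-index $\alpha$,
\[
 |\partial_\xi^\alpha\lambda|\le c_\alpha2^{-j|\alpha|}\lambda,\qquad
 |\partial_\xi^\alpha\kappa|\le c_\alpha2^{-j|\alpha|},\qquad
 |\partial_\xi^\alpha e^{-\lambda r}|\le c_\alpha2^{-j|\alpha|}e^{-\lambda r/2}.
\]
The maps $f\mapsto(g_1,g_2)$ and $q\mapsto Z$ have symbols of order zero, and
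$\mu\simeq\lambda_j/(1+2^jh_\nu)$. By \eqref{green}, \eqref{terms} and
integration by parts in $\xi$, the operator $\K_j:=\Delta_j\K$ has a kernel
$K_j(x-x',t,t')$ on $\mathbb R^d\times(0,T)$ with
\begin{equation}\label{ker}
 |K_j|+2^{-j}|\nabla_xK_j|+\lambda_j^{-1}|\partial_tK_j|
 \le\frac{c}{1+2^jh_\nu}\,\Phi_j(x-x',t-t')\qquad(t\ne t').
\end{equation}
For $j\ge1$ its integral over $x'$ vanishes. For $j=0$ we obtain \eqref{ker} by
multiplying the symbol of $\K$ at $\xi=0$ with the kernel of $S_0$.

\emph{Pointwise bounds.} We may replace $f$ by $f-f_\omega$ in $\K_jf$, where
$\omega$ is any $j$-cylinder. The Cauchy--Schwarz inequality and \eqref{tail}
give
\begin{equation}\label{piece}
 \|\K_jf\|_{L^\infty(Q)}\le c\,(1+2^jh_\nu)^{-1}\,\|f\|_* .
\end{equation}
Summation over $j\le n$ proves \eqref{K2}. Similarly, \eqref{ker} yields
$|\K_jf|+2^{-j}|\nabla\K_jf|\le c\,2^{-j\gamma}\|f\|_{C^\gamma}$, which sums to
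the H\"older estimate.

\emph{Mean oscillation.} It suffices to consider finite $n$, since
$S_n\K f\to\K f$ in $L^2(Q)$. Let $\omega$ be a $k$-cylinder with time interval
$I$. We split $S_n\K=\sum_{j\le n}\K_j$ into the terms with $j\le k$ and those
with $j>k$.

If $k=0$, the only term of the first kind is bounded by \eqref{piece}. Let
$k\ge1$ and $j\le k$. For two points $(x,t),(x_1,t_1)\in\omega$, \eqref{ker}
gives
\[
 |K_j(x-x',t,t')-K_j(x_1-x',t_1,t')|
 \le c\,\big(2^{j-k}+\mathbf 1_I(t')\big)\,\Phi_j(x-x',t-t').
\]
The integral of $\mathbf 1_I\Phi_j$ is at most
$c\lambda_j/\lambda_k\le c\,2^{j-k}$. We apply the Cauchy--Schwarz inequality
and \eqref{tail} for a $j$-cylinder containing $\omega$, and get
\[
 |\K_jf(x,t)-\K_jf(x_1,t_1)|\le c\,2^{(j-k)/2}\|f\|_* .
\]
This is summable over $j\le k$.

For the terms with $j>k$, write $f-f_\omega=f'+f''$, where $f'$ is the
restriction to the points of $k$-distance at most one from $\omega$. By
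\eqref{tail}, $\int|f'|^2\le c|\omega|\|f\|_*^2$, and so the $L^2$ bound gives
\[
 \int_\omega|(S_n-S_k)\K f'|^2\le c\,|\omega|\,\|f\|_*^2 .
\]
Where $2^k|x|+\lambda_k|t|\ge1$, we have $\Phi_j\le c\,4^{k-j}\Phi_k$. Hence
$|\K_jf''|\le c\,4^{k-j}\|f\|_*$ on $\omega$, again by \eqref{tail}. This is
summable over $j>k$, and \eqref{K1} follows.
\end{proof}

\subsection{Existence and uniqueness of the global minimizer}

Put
\begin{equation}\label{const}
 \varepsilon=\frac1{4C_0},\qquad c_*=\frac{\varepsilon}{8C_0},\qquad
 R=\frac{\varepsilon}{4\delta\Lambda},
\end{equation}
and assume $\delta\Lambda_0\le c_*$. On the ball $|W|\le R$, the map $N$ has
the Lipschitz constant $\delta(\Lambda_0+2\Lambda R)\le\varepsilon$. Let
$\widehat N$ be the composition of $N$ with the projection onto this ball. Then
$\widehat N(0)=0$ and $\operatorname{Lip}(\widehat N)\le\varepsilon$.

\begin{lemma}\label{Lfix}
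Let $\delta\Lambda_0\le c_*$. For every $\nu\in[0,1]$ the equation
\begin{equation}\label{trunc}
 f=\fb+\widehat N(\K f)
\end{equation}
has a unique solution $f\in L^2(Q)$. It satisfies $\|f\|\le2\|\yb\|$ and
$\|f\|_*\le2V$.
\end{lemma}

\begin{proof}
By \eqref{K1}, the right-hand side is a contraction in $L^2(Q)$ with factor
$1/4$. By \eqref{comp} and \eqref{K1}, it maps the set $\{\|f\|_*\le2V\}$,
which is closed in $L^2(Q)$, into itself.
\end{proof}

\begin{theorem}\label{T1}
Assume \eqref{par} and \eqref{flux}. There are constants $c_*>0$ and
$c_\gamma>0$ with the following property. Suppose that either
\begin{itemize}
\item[(a)] $\nu>0$, $\ \delta\Lambda_0\le c_*$, and
$\ \delta\Lambda V\log(2+1/h_\nu)\le c_*$; or
\item[(b)] $\nu\ge0$ and
$\ \delta(\Lambda_0+\Lambda\|\yb\|_{C^\gamma})\le c_\gamma$ for some
$\gamma\in(0,1)$.
\end{itemize}
Then the OCP has exactly one global minimizer $(y_\varrho,u_\varrho)$, and all
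admissible pairs satisfy
\begin{equation}\label{growth}
 \J(z,v)\ge\J(y_\varrho,u_\varrho)+\frac18\,\|z-y_\varrho\|^2
 +\frac\varrho4\,\|v-u_\varrho\|_U^2 .
\end{equation}
In case (a), $\|y_\varrho\|_{L^\infty(Q)}\le cV\log(2+1/h_\nu)$. In case (b),
$\|y_\varrho\|_{C^\gamma}\le2C_\gamma\|\yb\|_{C^\gamma}$.
\end{theorem}

\begin{proof}
In case (a), let $f$ solve \eqref{trunc}, and let $W=\K f$. By \eqref{K2} and
\eqref{const},
\[
 \|W\|_{L^\infty(Q)}\le2C_0V\log(2+1/h_\nu)\le R .
\]
The projection is therefore inactive, and $f$ solves \eqref{fix}. Since
$\delta\Lambda R\le1/2$, Lemma~\ref{Lcert} applies with $\theta=0$ and gives
\eqref{growth}.

In case (b), we may assume $C_\gamma\ge C_0$. We use $C_\gamma$ instead of $C_0$
in \eqref{const}, and call the resulting second constant $c_\gamma$. The
contraction in Lemma~\ref{Lfix} then also preserves the closed set
$\{\|f\|_{C^\gamma}\le2\|\yb\|_{C^\gamma}\}$. Hence
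$\|W\|_{C^\gamma}\le2C_\gamma\|\yb\|_{C^\gamma}\le R$, and we conclude as before.
\end{proof}

\begin{remark}\label{Rem1}
For $\nu>0$, linear parabolic theory gives
$y_\varrho\in L^2(0,T;H^1)\cap H^1(0,T;H^{-1})$. In the Navier--Stokes case,
$y_\varrho$ is a bounded Leray--Hopf solution, and hence the only Leray--Hopf
solution for the control $u_\varrho$ \cite{Sohr}. So $(y_\varrho,u_\varrho)$ is
also the unique minimizer in this class, in two and in three dimensions. For
$\nu=0$, the theorem asserts the uniqueness of the optimal pair. It does not
exclude other weak solutions for the same control.
\end{remark}

\subsection{Nested iteration and control recovering}

Let $h_n=2^{-n}$, and let $\tau_n$ be the largest number of the form $T2^{-k}$,
$k\in\mathbb N_0$, that does not exceed $1/\lambda_n$. The $n$th mesh divides
$Q$ into products of cubes of side $2\pi h_n$ and intervals of length $\tau_n$.
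These meshes are nested, and the number of cells is
\[
 M_n\simeq T\,h_n^{-d}\Big(\frac1{\delta h_n}+\frac\nu{h_n^2}\Big).
\]
Let $\Pi_n$ be the $L^2$ projection onto the piecewise constant functions.

\begin{lemma}\label{Lproj}
There holds $\|\Pi_nf\|_*\le c\,\|f\|_*$ for all $n\ge0$.
\end{lemma}

\begin{proof}
Let $\omega$ be a $k$-cylinder. If $k\le n$, the union $\omega'$ of the cells
that meet $\omega$ lies within bounded $k$-distance of $\omega$. Since $\Pi_n$
preserves constants and is a contraction on $L^2(\omega')$, \eqref{tail} gives
$\int_\omega|\Pi_nf-f_\omega|^2\le c|\omega|\|f\|_*^2$. If $k>n$, choose an
$n$-cylinder $\omega''\supset\omega$. Every cell that meets $\omega''$ has a
volume comparable to $|\omega''|$. Thus \eqref{tail} gives
$|\Pi_nf-f_{\omega''}|\le c\|f\|_*$ on $\omega$.
\end{proof}

\medskip\noindent\textbf{Algorithm 1} (nested iteration up to level $L$).
Set $W_{-1}=0$. For $n=0,\dots,L$ compute
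\begin{equation}\label{alg}
 f^n=\Pi_n\fb+N(W_{n-1}),\qquad \widetilde W_n=S_n\K f^n,\qquad
 W_n=\Pi_n\widetilde W_n .
\end{equation}
Return the first component $\widetilde y$ of $\widetilde W_L$ as the state, and
recover the control by
\[
 \widetilde u=\partial_t\widetilde y-\nu\Delta\widetilde y+\PP\dv F(\widetilde y).
\]

The input consists of the cell averages of $\yb$. Since $W_{n-1}$ is piecewise
constant, $N$ is evaluated once per cell and no quadrature is needed. On each
time interval, the Fourier coefficients of $f^n$ for $|\xi|<2^n$ follow from
one fast Fourier transform. For each such $\xi$, the equations \eqref{diag},
\eqref{ends} are solved exactly by forward and backward recursions over the
time intervals. Inverse transforms give the cell averages $W_n$. We count
evaluations of $F$, $F'$ and of elementary functions as single operations.
Level $n$ then costs $O(M_n\log(2+M_n))$ operations. The state $\widetilde y$
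is described by $O(M_L)$ coefficients, and $\widetilde u$ is an explicit
expression in $\widetilde y$.

For $0<s<1$ we measure the smoothness of the target by the Nikolskii norm
\[
 \|\yb\|_s:=\|\yb\|+\sup_{0\ne\sigma\in\mathbb R^{d+1}}|\sigma|^{-s}\,
 \|\yb(\cdot+\sigma)-\yb\|_{L^2(Q\cap(Q-\sigma))} .
\]
It is finite for $\yb\in H^s(Q)$. For bounded targets of bounded variation it is
finite with $s=1/2$.

\begin{theorem}\label{T2}
Assume \eqref{par}, \eqref{flux} and $\|\yb\|_s<\infty$ for some $s\in(0,1)$.
There is a constant $c_*>0$ with the following property. Let $h=2^{-L}$, and
suppose that
\begin{equation}\label{cond}
 \delta\Lambda_0\le c_*,\qquad
 \delta\Lambda V\log\Big(2+\frac1{\max\{h,h_\nu\}}\Big)\le c_* .
\end{equation}
Then Algorithm~1 returns an admissible pair $(\widetilde y,\widetilde u)$ in
$O(M_L\log(2+M_L))$ operations, and every admissible pair $(z,v)$ satisfies
\begin{equation}\label{main}
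 \J(z,v)\ge\J(\widetilde y,\widetilde u)+\frac18\,\|z-\widetilde y\|^2
 +\frac\varrho4\,\|v-\widetilde u\|_U^2-c\,h^{2s}\,\|\yb\|_s^2 .
\end{equation}
The constant $c$ depends only on $d$, $m$ and $s$.
\end{theorem}

\begin{proof}
The bound for the work follows from $M_{n+1}\ge2M_n$. By Lemma~\ref{Lproj}, we
may enlarge $C_0$ so that \eqref{K1} also holds for $\Pi_nS_n\K$. We use this
value in \eqref{const}.

\emph{Stability.} We claim that, for $0\le n\le L$,
\begin{equation}\label{stab}
 \|f^n\|_*\le2V,\qquad
 \|W_n\|_{L^\infty(Q)}\le\|\widetilde W_n\|_{L^\infty(Q)}\le R .
\end{equation}
The second statement follows from the first by \eqref{K2} and \eqref{cond}. The
first holds for $n=0$. If both hold at level $n-1$, then
$N(W_{n-1})=\widehat N(W_{n-1})$, and \eqref{comp} gives
$\|f^n\|_*\le V+\varepsilon C_0\|f^{n-1}\|_*\le2V$.

\emph{Regularity of the truncated solution.} Let $f$ solve \eqref{trunc}, and
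let $W=\K f$. This function need not be bounded. Both $\K$ and $\widehat N$
commute with spatial shifts $\sigma$, so that
\[
 \|f(\cdot+\sigma)-f\|\le|\sigma|^s\|\yb\|_s+\tfrac14\,\|f(\cdot+\sigma)-f\| .
\]
It follows that
\begin{equation}\label{reg}
 \|f-S_nf\|+\|W-S_nW\|+\|\Delta_nf\|+\|\Delta_nW\|\le c\,h_n^s\,\|\yb\|_s .
\end{equation}
The equations \eqref{lin} give
$\|\partial_t\Delta_jW\|\le c\lambda_j(\|\Delta_jW\|+\|\Delta_jf\|)$. We use
Poincar\'e's inequality on the cells, $\tau_n\lambda_j\le2^{j-n}$ for $j\le n$,
and $s<1$, and obtain
\[
 \|(I-\Pi_n)S_nW\|\le c\sum_{j\le n}2^{j-n}\,2^{-js}\,\|\yb\|_s
 \le c\,h_n^s\,\|\yb\|_s .
\]
Since $\tau_n\le h_n$, we also have $\|\yb-\Pi_n\yb\|\le c\,h_n^s\|\yb\|_s$.

\emph{Iteration error.} Let $e_n=\|f-f^n\|$. Then $e_0\le c\|\yb\|$. For
$n\ge1$,
\begin{align*}
 e_n&\le\|\yb-\Pi_n\yb\|+\varepsilon\,\|W-\Pi_{n-1}S_{n-1}W\|
 +\varepsilon C_0\,e_{n-1}\\
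 &\le c\,h_n^s\,\|\yb\|_s+\tfrac14\,e_{n-1}.
\end{align*}
Since $2^s/4\le1/2$, induction gives $e_n\le c\,h_n^s\|\yb\|_s$. Together with
\eqref{reg}, this implies $\|W-\widetilde W_L\|\le c\,h^s\|\yb\|_s$.

\emph{Certificate.} We have $\widetilde W_L=\K(S_Lf^L)$. By \eqref{stab},
Lemma~\ref{Lcert} applies, and its residual is
\[
 \theta=S_L(f^L-f)+(S_Lf-f)+\widehat N(W)-\widehat N(\widetilde W_L).
\]
Hence $\|\theta\|\le c\,h^s\|\yb\|_s$, and \eqref{cert} becomes \eqref{main}.
\end{proof}

\begin{cor}\label{C1}
Under the assumptions of Theorem~\ref{T2},
\[
 \J(\widetilde y,\widetilde u)\le\inf\J+c\,h^{2s}\|\yb\|_s^2,
\]
and every global minimizer $(y,u)$ satisfies
$\|y-\widetilde y\|+\delta\|u-\widetilde u\|_U\le c\,h^s\|\yb\|_s$. If
\eqref{cond} holds with $h_\nu$ in place of $\max\{h,h_\nu\}$, then all levels
$L$ are allowed. If $V>0$, $\delta\Lambda_0\le c_*$ and
$\delta\Lambda V\log3\le c_*$, then for every $\nu\in[0,1]$ a level with
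$h\le4\exp(-c_*/(\delta\Lambda V))$ is allowed.
\end{cor}

\begin{proof}
The estimates follow from \eqref{main}. For the last claim, take the largest
$L$ with $\delta\Lambda V\log(2+2^L)\le c_*$.
\end{proof}

So even where uniqueness fails, the infimum can be computed with an
exponentially small error, and all global minimizers are exponentially close
to each other.

\begin{remark}
The choice $\varrho=h^2$ of \cite{LLSY} satisfies \eqref{cond} for all
sufficiently small $h$, independently of $\nu$. Let $\yb=\PP\yb$ and $s\le1/2$.
Extend $\yb$ by zero to $t<0$, and mollify it at the scale $h$ in space and
time, using only past values. This gives a state $z$ with $z(0)=0$, $|z|\le V$,
and $\|z-\yb\|+h\|\nabla_{x,t}z\|\le ch^s$. Hence $\inf\J\le ch^{2s}$, and
Corollary~\ref{C1} yields
\[
 \|\widetilde y-\yb\|+h\,\|\widetilde u\|_U\le c\,h^s .
\]
Here $c$ depends on $F$ and $\yb$, but not on $\nu$. This is the balance of
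accuracy and cost known for linear problems. The time step in this case is
$\tau_L\simeq h^2$.
\end{remark}

\section{Distributed control of the Navier--Stokes equations}\label{S3}

In this section $m=d\in\{2,3\}$, $\PP$ is the Leray projection, and
$F(y)=y\otimes y$. Thus $\Lambda_0=0$ and $\Lambda=2$. The computed state
$\widetilde y$ is smooth in space. By weak-strong uniqueness \cite{Wiedemann},
it is the only solution for the control $\widetilde u$ that satisfies the energy
inequality, also for $\nu=0$.

\subsection{$H^{-1}$ regularization: the threshold is sharp}

Both negative results rest on a symmetry argument. Suppose that
$\yb=\yb_1(x_2,t)\,e_1$ is even in $x_2$ with respect to some point. The OCP is
then invariant under the corresponding reflection and under translations in
$x_1$ and, if $d=3$, in $x_3$. A unique minimizer inherits these symmetries. It
depends only on $x_2$ and $t$, its component $y_2$ is constant in space since
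$\dv y=0$, and the reflection forces $y_2=0$. Hence $\dv(y\otimes y)=0$:
\begin{equation}\label{sym}
 \mbox{a unique minimizer solves the linear Stokes system.}
\end{equation}

\begin{theorem}\label{T3}
Assume \eqref{par}, and let $\yb=V\operatorname{sign}(\sin x_2)\,e_1$ with
$0<\delta V\le1$. There is a constant $C_1$ such that the OCP does not have a
unique global minimizer if $\nu=0$, or if $\nu>0$ and
\[
 \delta V\log(2+1/h_\nu)\ge C_1 .
\]
For $\nu>0$ the same is true if only Leray--Hopf solutions are admitted.
\end{theorem}

\begin{proof}
Let $(y,q,Z)=\K\fb$, $p=\mu^{-1}q$ and $u=-\mu q$. Then $(y,u)$ is the unique
minimizer of the Stokes problem. This follows from the identity in the proof of
Lemma~\ref{Lcert}, which for $F=0$ needs no boundedness. Moreover,
$y=y_1(x_2,t)e_1$, so that $(y,u)$ is admissible for the Navier--Stokes system
as well. The target is even with respect to $x_2=\pi/2$. By \eqref{sym}, it
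suffices to show that $(y,u)$ is not a minimizer.

\emph{A localized perturbation.} By assumption we can choose $n\ge1$ such that
$h=2^{-n}\ge h_\nu$ and $\delta Vn\ge C_1-3$. Let
$\omega=(-\pi h,\pi h)^d\times(0,1/\lambda_n)$. Fix
$\psi_0\in C_c^\infty((-\pi,\pi)^d\times(0,1))$ with
$\int\partial_1\psi_0\,\partial_2\psi_0<0$, for instance a cutoff function
times a fast oscillation in $x_1-x_2$. Put
\[
 \psi(x,t)=\psi_0(x/h,\lambda_nt),\qquad
 w=h\,(\partial_2\psi\,e_1-\partial_1\psi\,e_2).
\]
Then $\dv w=0$, $|w|\le c$, and $\int_Qw_1w_2=c_1|\omega|$ with a fixed
$c_1>0$. The state $y+\epsilon w$ is admissible with the control
$u+\epsilon v_1+\epsilon^2v_2$, where
\[
 v_1=\partial_tw-\nu\Delta w+\PP\dv(y\otimes w+w\otimes y),\qquad
 v_2=\PP\dv(w\otimes w).
\]
For $\nu>0$ it is bounded, by \eqref{K2}, and hence a Leray--Hopf solution. Its
cost is a polynomial in $\epsilon$. Since
$\varrho(u,v_2)_U=\int_Q(w\otimes w):\nabla p$, the coefficient of $\epsilon^2$
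is
\[
 \Gamma=\frac12\|w\|^2+\frac\varrho2\|v_1\|_U^2+\delta\int_Qw_1w_2\,Z_{12},
 \qquad Z_{12}=\partial_2A^{-1/2}q_1 .
\]
We show that $\Gamma<0$, which is impossible at a minimizer.

By \eqref{K1}, $\|y\|_*+\|Z\|_*\le cV$. As $y$ is odd in $x_2$, we have
$y_\omega=0$, and so $\int_\omega|y|^2\le cV^2|\omega|$. Therefore
\[
 \delta\|v_1\|_U\le\delta h\|\partial_t\psi\|+h_\nu\|\nabla w\|
 +2\delta\|y\otimes w\|\le c\,(1+h_\nu/h+\delta V)\,|\omega|^{1/2}
 \le c\,|\omega|^{1/2}.
\]
Replacing $Z_{12}$ by its mean over $\omega$, we arrive at
\begin{equation}\label{Gam}
 \Gamma\le|\omega|\,\big(c+c_1\,\delta\,(Z_{12})_\omega\big).
\end{equation}

\emph{The mean of $Z_{12}$.} The Fourier series of the target gives
\[
 Z_{12}(x,t)=\frac{4V}\pi\sum_{k\ge1\text{ odd}}
 \frac{\gamma_k(t)}{\sqrt{1+k^2}}\,\cos(kx_2),
\]
where $\gamma_k$ is the component $q$ in \eqref{green} for $|\xi|=k$ and
$(g_1,g_2)=(0,-1)$. By \eqref{green} and \eqref{lin}, $|\gamma_k|\le c$ and
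$|\gamma_k'|\le c\lambda$. By \eqref{ends},
\[
 \gamma_k(0)=\zeta(0)=-\frac\mu\lambda\,(1-E)\,
 \frac{1+\kappa^2E}{1+\kappa^2E^2}\le-\frac\mu\lambda\,(1-E).
\]
For $k\le2^n$ we have $a\le\mu$, hence $\lambda\le\sqrt2\,\mu\le2kh\lambda_n$.
Also $E\le e^{-1}$, because $T\ge\delta$. The mean of $\gamma_k(t)\cos(kx_2)$
over $\omega$ is thus at most $-(1-e^{-1})/\sqrt2+c\,kh$. For $k>2^n$ its
modulus is at most $c/(kh)$. Summation over $k$ yields
$(Z_{12})_\omega\le-c_2Vn+cV$ with a fixed $c_2>0$. Now \eqref{Gam} gives
$\Gamma\le|\omega|(c-c_1c_2\,\delta Vn)$, which is negative if $C_1$ is large.
\end{proof}

For $d=2$ and $\nu>0$, a minimizer among Leray--Hopf solutions exists by the
usual compactness argument \cite{AT}. In this case Theorem~\ref{T3} shows that
there are at least two. For $\nu=0$, it shows that the H\"older norm in
Theorem~\ref{T1}(b) cannot be replaced by the maximum norm.

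\subsection{$L^2$ regularization}

The exponential range of viscosities is a property of the energy
regularization. It is lost if the control is measured in $L^2(Q)$.

\begin{lemma}\label{LL2}
Let $\delta$ and $\nu$ be as in \eqref{par}, and let $U=\PP L^2(Q)^d$ with the
$L^2$ norm. There is a constant $C_2$ with the following property. If $V>0$ and
$V\ge C_2\sqrt{\nu/\delta}$, then there is a smooth, divergence-free target
with $|\yb|\le V$ for which the OCP does not have a unique global minimizer.
\end{lemma}

\begin{proof}
Choose an integer $k\ge1$ with $\nu\delta k^2\le1$ and $V\delta k\ge C_2/2$.
Fix $\psi,\chi_0\in C_c^\infty(0,1)$ with $0\le\psi\le1$, $\psi\ne0$, and
$\chi_0=1$ on the support of $\psi$. For a large $\beta$, let
\[
 \yb=V\psi(t/\delta)\cos(\beta t/\delta)\cos(kx_2)\,e_1 .
\]
Let $\phi$ solve $-\partial_t\phi-\nu\Delta\phi=\yb$ with $\phi(T)=0$. It
vanishes for $t\ge\delta$, and one integration by parts in time gives
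$|\phi|\le cV\delta/\beta$. Every solution $(y,u)$ of the Stokes system
satisfies $(y,\yb)=(u,\phi)$, and therefore
\[
 \J(y,u)\ge\frac12\|\yb\|^2-\frac{\|\phi\|^2}{2\varrho}
 \ge\frac12\|\yb\|^2-\frac{c\,\delta V^2}{\beta^2}.
\]
We compare with a wave that is carried by a uniform flow,
\[
 z=\frac\beta{\delta k}\,\chi_0(t/\delta)\,e_2
 +\epsilon V\psi(t/\delta)\cos(kx_2-\beta t/\delta)\,e_1 .
\]
The convective term cancels the time derivative of the phase. Hence the control
of $z$ is
\[
 v=\frac\beta{\delta^2k}\,\chi_0'(t/\delta)\,e_2
 +\frac{\epsilon V}\delta\,(\psi'+\nu\delta k^2\psi)(t/\delta)
 \cos(kx_2-\beta t/\delta)\,e_1 .
\]
For large $\beta$ we have $(z,\yb)\ge c_3\epsilon\delta V^2$ with a fixed
$c_3>0$. Consequently,
\[
 \J(z,v)\le\frac12\|\yb\|^2
 -\delta V^2\big(c_3\epsilon-c\,\epsilon^2-c\,\beta^2/C_2^2\big).
\]
Choose first $\epsilon$ small, then $\beta$ large, and then $C_2$ large. Then
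$(z,v)$ has a smaller cost than every Stokes flow, and \eqref{sym} gives the
assertion.
\end{proof}

\subsection{No-slip boundary conditions}

Now let $\Omega\subset\mathbb R^d$ be a bounded domain with smooth boundary, and
let $\PP$ be the Helmholtz projection. In the definitions of $U$, $\mu$ and $\K$
we take the Stokes operator $A=-\PP\Delta$ with homogeneous Dirichlet
conditions, and we replace $-\Delta$ by $A$ in \eqref{lin}. The test functions
in \eqref{weak} vanish on $\partial\Omega$.

We use the following results of Giga \cite{Giga81,Giga85} in the solenoidal
spaces $L^r_\sigma(\Omega)$, $1<r<\infty$. Let $\vartheta>0$, and let $z_0>0$ be
smaller than the first eigenvalue of $A$. Then
$\|(z-A)^{-1}\|\le c/(1+|z|)$ outside of
$\Sigma=\{z:|\arg z|<\vartheta,\ \operatorname{Re}z>z_0\}$. For
$0\le\alpha\le1$, the space $D(A^\alpha)$ is continuously embedded in
$H^{2\alpha,r}(\Omega)$. In particular, $\nabla A^{-1/2}$ is bounded on
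$L^r_\sigma$, and by duality $A^{-1/2}\PP\dv$ is bounded on $L^r$.

\begin{theorem}\label{T4}
Assume \eqref{par} and $\nu>0$. For every $\epsilon>0$ there is a constant
$c(\Omega,\epsilon)>0$ such that, if
$\delta V\le c(\Omega,\epsilon)\,h_\nu^{\epsilon}$, the OCP with no-slip
conditions has exactly one global minimizer. Its state is bounded, and
\eqref{growth} holds.
\end{theorem}

\begin{proof}
We may assume $\epsilon\le1$. Put $\alpha=\epsilon/4$, and choose
$r>d/(2\alpha)$. Constants may now depend on $\Omega$ and $\epsilon$. The
formulas \eqref{green}, \eqref{terms} hold for the spectral variable $z$ of
$A$, with $a=\nu z$ and $\mu=z^{1/2}/\delta$.

Take $\vartheta$ small. On $\overline\Sigma$ we then have
$|\arg\lambda|\le\vartheta$, $\operatorname{Re}\lambda\ge c(|a|+|\mu|)$,
$|\arg\kappa|\le2\vartheta$ and $|\kappa|\le1.1$. If
$T\operatorname{Re}\lambda\ge1$, then $|\kappa^2E^2|\le1/2$. Otherwise,
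$|\arg(\kappa^2E^2)|\le4\vartheta+2\tan\vartheta<\pi/2$. The denominators in
\eqref{terms} thus stay away from zero. Hence $G$ is holomorphic in $z$, and
$|G|\le c\,e^{-|t-t'|\operatorname{Re}\lambda}$. The Dunford integral over
$\partial\Sigma$ gives, in the operator norm of $L^r_\sigma$,
\[
 \int_0^T\|A^\alpha\mu\,G(t,t')\|\,dt'
 \le c\int_{z_0}^\infty\frac{z^{\alpha-1}\,dz}{1+h_\nu z^{1/2}}
 \le c\,h_\nu^{-2\alpha}.
\]
So for bounded $f$, the functions $y$ and $q$ belong to
$L^\infty(0,T;D(A^\alpha))$. Since $2\alpha r>d$, Sobolev's embedding yields
\[
 \|\K f\|_{L^\infty(Q)}\le c\,h_\nu^{-2\alpha}\,\|f\|_{L^\infty(Q)} .
\]
As $N$ is quadratic, the map $f\mapsto\fb+N(\K f)$ is a contraction of the ball
of radius $2V$ in $L^\infty(Q)$ if $\delta Vh_\nu^{-4\alpha}$ is small. At its
fixed point,
$\delta\Lambda\|Z\|_{L^\infty(Q)}\le c\,\delta Vh_\nu^{-2\alpha}\le1/2$.

The proof of Lemma~\ref{Lcert} now applies with $\theta=0$. We regularize $p$
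by $e^{-\tau A}p$, $\tau\to0$. The gradients converge boundedly and almost
everywhere, because $p\in L^\infty(0,T;D(A^{1/2+\alpha}))$.
\end{proof}

For fixed $V$ and $k$, the condition of Theorem~\ref{T4} holds for all
$\nu\in[\varrho^k,1]$ as soon as $\varrho$ is small enough. Indeed, it suffices
to choose $\epsilon<1/(2k+1)$.

\section{Other applications}\label{S4}

Theorems~\ref{T1} and~\ref{T2} use no property of the flux other than
\eqref{flux}. With $\PP=I$, they apply to the viscous and the inviscid Burgers
equation, and to scalar conservation laws with $F''$ bounded. They also apply to
quasilinear wave equations $\partial_{tt}w=\dv\sigma(\nabla w)$ with $\sigma''$
bounded, written as first order systems, provided that the control acts on all
equations of the system. With two Leray blocks, they cover incompressible
magnetohydrodynamics with equal viscosity and resistivity, including the ideal
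case. The compressible Euler equations are not covered, because their flux
violates \eqref{flux} near the vacuum.

\section{Conclusions and outlook}\label{S5}

For periodic flows starting from rest, energy regularization with small
$\varrho$ turns a nonconvex tracking problem into one that can be solved
globally by nested iteration, with one linear solve per level and constants
that do not depend on the viscosity. For bounded targets, uniqueness persists
down to viscosities that are exponentially small in $1/\sqrt\varrho$, and for
the Navier--Stokes equations this law is sharp up to the constant in the
exponent. Below the threshold, the infimum can still be computed with an
exponentially small error if the target has positive smoothness.

We have not determined the constants $c_*$ and $C_1$, and we report no numerical
experiments. Algorithm~1 does not need these constants, and Lemma~\ref{Lcert}
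can be checked a posteriori. For no-slip walls we have proved uniqueness only,
and with a power in place of the logarithm. The exponential law and a finite
element version of Theorem~\ref{T2} on such domains remain open, as do nonzero
initial states, box constraints, and partial control or observation.

\end{document}
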